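# A trade-off between signal transmission and timescale diversity that persists near criticality in undirected brain models

Claude

*Autonomous unpublished manuscript*

## Abstract

Whole-brain simulations suggest that criticality lets a sensory signal reach every region while giving the regions diverse timescales. We determine limits on this mechanism that hold for every undirected connectome. We first consider linearized networks of identical circuits, driven at one region, that approach a nondegenerate Hopf bifurcation of the leading connectome mode. Allowing weights of either sign, we characterize the attainable combinations of response energies and slow timescales up to constant factors. Unattenuated transmission to $n$ regions forces the network to within $O(n^{-2})$ of criticality. If the critical mode is spread evenly, such transmission also forces most regions onto a common timescale: the fraction that is $k$ times faster than this mode is $O(k^{-1/2})$, and the exponent is sharp. We then consider linear excitatory rate networks with arbitrary regional heterogeneity. Two groups of regions, each carrying a quarter of the slowest mode, can differ in timescale by a large factor $K$ only if some member receives at most $e^{-c\sqrt K}$ times the energy that this mode alone would deliver. The order $\sqrt K$ is optimal. A polynomial trade-off holds in the nonlinear Hopf model with identical regions, at and below the bifurcation, for any noise amplitude.

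## 1 Introduction

Activity decorrelates quickly in sensory cortex and slowly in association cortex [1, 2]. This hierarchy is useful for processing a stimulus only if the stimulus reaches the slow areas, and reliable propagation is itself difficult to obtain in large-scale models [3].

Theory has mostly supplied sufficient conditions for a hierarchy. Localized eigenmodes separate the timescales of different regions [4], and localization explains the hierarchy in models of the macaque cortex [5, 6]. Degree heterogeneity [7] and the placement of slow units on slow recurrent modes [8] also broaden the distribution of timescales. For a given network, response strengths and temporal moments can be expanded over walks [9]. These results do not say which combinations of transmission and timescales are impossible.

Qi et al. [10] proposed criticality as one mechanism for both functions. In their model of the human brain, transmitted energy and timescale diversity both peak near a Hopf bifurcation. A model of the marmoset cortex led to a similar conclusion about near-critical states [11]. The human connectome used in [10] is undirected, and the eigenmodes are not localized, which the authors note as a discrepancy with [6]. Two questions follow. Is criticality necessary for reliable transmission? Can it replace localization as the source of diversity?

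In this study we answer both questions for three models with symmetric, instantaneous coupling and one input signal: linearized networks of identical circuits, heterogeneous linear excitatory networks, and the nonlinear Hopf model with identical regions. The supercritical regime is not treated. We show that, in the two Hopf models, unattenuated transmission to many regions requires criticality. In all three models, if the critical mode is spread evenly, bounded attenuation implies a bounded interquartile ratio of timescales, however large the network and however close to criticality. For linearized circuits, we show that a localized critical mode removes this obstruction.

## 2 Results

### 2.1 A whole-brain model and its response measures

Regions are labeled $v=0,\dots,n$, and region $0$ receives unit white noise $\xi$. Deviations from a fixed point obey

$$\dot{\mathbf m}_v=A\mathbf m_v+B\sum_uW_{vu}\mathbf m_u+\delta_{v0}\,b\,\xi(t),\qquad y_v=r^\top\mathbf m_v. \tag{1}$$

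The local state $\mathbf m_v$ has any finite dimension. The connectome $W$ is a real symmetric matrix with spectrum in $[-1,1]$ and largest eigenvalue $1$. Diagonal entries are allowed. The real coefficients $A,B,b,r$ depend continuously on a coupling parameter $\gamma\in[\gamma_0,\gamma_c]$, and $r^\top b\ne0$ throughout. We assume that the leading mode loses stability first, in a nondegenerate way.

**(H)** The matrix $A+pB$ is stable for all $\gamma$ and all $p\in[-1,1]$, except at $(\gamma,p)=(\gamma_c,1)$. There its only eigenvalues outside the open left half-plane are a simple pair $\pm i\omega_c$, with $\omega_c>0$. Their real part has positive derivative in $p$, and they are poles of $r^\top(z-A-B)^{-1}b$.

An example is the excitatory–inhibitory pair with $A=\left(\begin{smallmatrix}-1&-2\\2&-1\end{smallmatrix}\right)$, $b=r=(1,0)^\top$, $B=\gamma bb^\top$ and $\gamma_c=2$.

The *distance from criticality* $\epsilon$ is minus the largest real part of an eigenvalue of $A+B$. Let $h_v$ be the impulse response of $y_v$, and let $S_v=|\hat h_v|^2$. The energy, normalized energy and complex autocorrelation are

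$$E_v=\int_0^\infty h_v^2\,dt,\qquad \eta_v=\frac{E_v}{E_0},\qquad \rho_v(t)=\frac1{\pi E_v}\int_0^\infty S_v(\omega)e^{i\omega t}\,d\omega .$$

Regions with zero energy are omitted. The *autocorrelation window* (ACW) $\tau_v$ is the first time at which $|\rho_v|$ falls to a fixed level $\theta\in[1/2,3/4]$. The envelope autocorrelation of a Gaussian signal is an increasing function of $|\rho_v|$ [12], so the envelope half-life used in [10] is the case $\theta\approx0.73$.

Let $\psi$ be a unit vector with $W\psi=\psi$. We call it the *critical mode* and give region $v$ the weight $w_v=\psi_v^2$. We write $w\{\cdot\}$ for the weight of a set, and put

$$\langle f\rangle=\sum_vw_vf_v,\qquad \tilde\eta_v=w_0\eta_v/w_v\quad(w_v>0).$$

To interpret these quantities, suppose regions are coupled through $P_{vu}=D_{vu}/d_v$, where $D$ is a symmetric nonnegative matrix with row sums $d_v>0$. Multiplying each state by $\sqrt{d_v/d_0}$ gives Eq. (1) and changes no ACW. Then $w_v=d_v/\sum_ud_u$, and $\tilde\eta_v$ is the normalized energy in the original variables.

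We measure diversity by the *interquartile ratio* $K$. This is the largest number for which there are two sets of regions, each of weight at least $1/4$, such that every ACW in the second is at least $K$ times every ACW in the first.

Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. For Eq. (1) they depend only on the family of local circuits, never on $n$, $W$ or $\gamma$. The critical mode is *spread evenly* if $w_v\asymp1/n$ for all $v$. In that case weights are comparable to fractions of regions, and $\tilde\eta_v\asymp\eta_v$. All proofs are in Methods.

### 2.2 Criticality is necessary for unattenuated transmission

**Theorem 1.** *Assume (H).*

*(a) For every $W$ and every $\gamma<\gamma_c$,*

$$\sum_v\eta_v\le\frac C{\sqrt\epsilon},\qquad \sum_{u,v}\frac{\eta_u\eta_v}{\tau_u+\tau_v}\le C. \tag{2}$$

*(b) Conversely, let $\bar\eta_v>0$ and $T_v\ge1$, for $1\le v\le n$, satisfy $\sum_{u,v}\bar\eta_u\bar\eta_v/(T_u+T_v)\le1$. Then some $W$, possibly with negative entries, and some $\gamma<\gamma_c$ give $\tau_0\asymp1$, and $\eta_v\asymp\bar\eta_v$ and $\tau_v\asymp T_v$ for all $v\ge1$.*

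Thus, up to constants, the quadratic inequality is the only constraint on energies and slow timescales when both signs are allowed. If every region has $\eta_v\ge a$, Eq. (2) gives $\epsilon\le C(an)^{-2}$. It also shows that the $k$-th shortest ACW is at least $c(ak)^2$.

### 2.3 A square-root law for the distribution of timescales

The profiles in Theorem 1(b) can be very diverse. We next ask what diversity requires of the critical mode.

**Theorem 2.** *Assume (H). For every $W$, every $\gamma<\gamma_c$ and every $x>0$,*

$$w_0\sum_{v:\ \epsilon\tau_v\le x}\eta_v\le C\sqrt x,\qquad w_0\sum_{v:\ \epsilon\tau_v\ge x}\eta_v\le\frac Cx. \tag{3}$$

**Corollary 3.** *If in addition $\tilde\eta_v\ge a$ in every region of positive weight, where $0<a\le1$, then $K\le Ca^{-3}$. The entropy of $\lfloor\log_2\tau_v\rfloor$ under $w$ is at most $\log\log(3/a)+C$.*

The square root has a heuristic explanation. A pulse confined to a fraction $f$ of the network has height $1/f$, so over a time $T$ it delivers energy $T/f^2$. The critical mode then leaves a tail of height $1$ and duration $1/\epsilon$. The pulse determines the ACW only if $f\lesssim\sqrt{\epsilon T}$.

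The following examples show that the square root is sharp and that localization removes the obstruction.

**Proposition 4.** *Assume (H). There is a constant $\Lambda\ge2$ such that each of the following is realized by a nonnegative $W$ and some $\gamma<\gamma_c$.*

*(a) For integers $\Lambda\le k\le n/\Lambda$: the critical mode is constant, $\epsilon\asymp n^{-2}$, and all $\eta_v\asymp1$. The source has $\tau_0\asymp1$, another $k-1$ regions have $\tau_v\asymp k^2$, and the rest have $\tau_v\asymp n^2$.*

*(b) For any $n\ge1$: every region has $\eta_v\asymp1$, $\tau_v\asymp\Lambda^v$ and $w_v\asymp\Lambda^{v-n}$.*

In (a), the ratio of the longest to the shortest ACW diverges as $n^2$. A diverging range ratio, one of the signatures reported in [10], is therefore compatible with a bounded interquartile ratio. In (b), each region has its own timescale and there is no attenuation, while the critical mode concentrates on the few slowest regions.

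### 2.4 The price of diversity in heterogeneous excitatory networks

We now allow regions to differ arbitrarily. Consider

$$\dot{\mathbf y}=J\mathbf y+\mathbf b\,\xi(t). \tag{4}$$

Here $J$ is symmetric and irreducible, has nonnegative off-diagonal entries, and has largest eigenvalue $-\epsilon<0$. The input pattern $\mathbf b\ne0$ is any nonnegative vector. After a rescaling of each region, Eq. (4) covers every stable linear rate network on a connected, undirected, excitatory connectome, with arbitrary positive local gains and time constants.

Let $\psi>0$ be the unit leading eigenvector, and let $w_v=\psi_v^2$. As there is no oscillation, $\tau_v$ is now the first time at which the ordinary autocorrelation of $y_v$ falls to $\theta$. The critical mode alone would deliver the energy

$$E_v^*=w_v(\psi^\top\mathbf b)^2/(2\epsilon).$$

Call a region *$\ell$-reached* if $E_v\ge e^{-\ell}E_v^*$. In this section and the next, all constants are absolute.

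**Theorem 5.** *(a) For every network (4), every $\ell\ge1$ and every $x>0$,*

$$w\{v\ \ell\text{-reached}:\epsilon\tau_v\le x\}\le C\sqrt{\ell x},\qquad w\{v\ \ell\text{-reached}:\epsilon\tau_v\ge x\}\le Ce^{\ell/2-x/4}. \tag{5}$$

*(b) Let $\tau_v^{\rm int}$ be the area under the autocorrelation function. With no condition on energy, $w\{v:\epsilon\tau_v^{\rm int}\le x\}\le Cx$.*

*(c) For every $\ell\ge C$ and $0<f\le1/2$, some network (4) with input to one region has the following property. Its $\ell$-reached regions include a set of weight at least $f/2$ with $\epsilon\tau_v\le Cf^2/\ell$, and a set of weight at least $1/4$ with $\epsilon\tau_v\ge c\ell$.*

Parts (a) and (b) are converses to the localization principle of [4]. They show that the slowest mode must avoid the fast regions, and by how much.

They also give the price of diversity. Suppose two sets of $\ell$-reached regions, each of weight at least $1/4$, are separated in timescale by a factor $K$. Then Eq. (5) gives

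$$K\le C\ell^2, \tag{6}$$

and part (c) attains this order.

For input to region $0$ alone, the spectral expansion gives $E_0\ge E_0^*$, so $E_v/E_v^*\ge\tilde\eta_v$. Hence $\tilde\eta_v\ge a$ for all $v$ implies $K\le C\log^2(3/a)$. Equivalently, a large interquartile ratio $K$ forces $\tilde\eta_v\le e^{-c\sqrt K}$ in some region. The sharpness in (c) concerns attenuation relative to $E_v^*$. We do not determine the optimal exponent relative to the source.

### 2.5 The trade-off in the nonlinear Hopf model

Linearization can fail close to the critical point. We therefore also consider the Hopf whole-brain model [13], with identical regions and the coupling rate as the unit:

$$dz_v=\Big[(-\epsilon+i\omega_0-|z_v|^2)z_v+\sum_uP_{vu}(z_u-z_v)\Big]dt+\delta_{v0}\,\sigma\,d\mathcal B. \tag{7}$$

Here $P$ and $w$ are as in Section 2.1, and $\mathcal B$ is a complex Brownian motion with $\mathbb E|\mathcal B_t|^2=t$. In the stationary state, put $E_v=\operatorname{Var}|z_v|$ and $\tilde\eta_v=E_v/E_0$. Let $\tau_v$ be the first time at which the autocorrelation of the envelope $|z_v|$ falls to $\theta$.

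**Theorem 6.** *Let $\epsilon\ge0$ and $\sigma>0$, and put $\epsilon_*=\epsilon+E_0$. For every undirected nonnegative connectome, every $x>0$ and every region $u$,*

$$\sum_{v:\ \epsilon_*\tau_v\le x}w_v\tilde\eta_v\le C\sqrt x,\qquad \tilde\eta_u\,\epsilon_*\tau_u\le C,\qquad \langle\tilde\eta\rangle^4\le Cw_0^2\Big(1+\frac1{\epsilon_*}\Big). \tag{8}$$

*In particular, if $\tilde\eta_v\ge a$ for all $v$, then $K\le Ca^{-3}$. If also $w_0\le ca^2$, then $\epsilon_*\le Cw_0^2a^{-4}$.*

The nonlinearity thus replaces $\epsilon$ by an effective distance that grows with the response. The trade-off survives even at $\epsilon=0$.

## 3 Discussions

These results separate the two functions attributed to criticality in [10]. For transmission, criticality is necessary in the Hopf models considered here. For diversity, it is insufficient. With an evenly spread critical mode and bounded attenuation, most regions share one timescale up to a constant factor, and only a thin tail of regions can be much faster. A hierarchy of unbounded depth across substantial parts of the network then requires growing attenuation or an uneven critical mode. This offers a resolution of the discrepancy with [6]: extended modes can produce a large range ratio, but the stronger kind of diversity needs an uneven mode.

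Symmetry is essential for Theorem 1. In the feedforward network $\dot y_0=-y_0+\xi$, $\dot y_v=-y_v+y_0$, any number of regions receive half the source energy with no slowing. Advantages of non-normal networks are known for memory [14] and communication [15]. The present bounds concern the energies and timescales of individual regions. The closest mathematical precedent we know for Theorem 5 is the bound of Norris, Peres and Zhai [16] on the summed peak transition probabilities of a reversible Markov chain. That bound grows with $\log(1/w_0)$, whereas Eq. (5) is independent of network size.

Our results are scaling laws with unoptimized constants, and they do not contradict the simulations of 378 regions in [10]. That fitted model has region-dependent operating points, so Eq. (1) is an idealization of it. We have not treated heterogeneous excitatory–inhibitory circuits, conduction delays or independent noise in every region. We do not claim that the exponent $3$ in Corollary 3 is optimal.

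## 4 Methods

### 4.1 Responses of single modes

For $0\le q\le2$, let $g_q(t)=r^\top e^{(A+(1-q)B)t}b$. Call the set $\gamma>\gamma_c-\delta$, $q<\delta$ the *critical corner*. For small $\delta$, hypothesis (H) and perturbation theory for a simple eigenvalue show that in this corner

$$g_q(t)=2\operatorname{Re}\big(\beta e^{(i\omega_0-\epsilon-\alpha q)t}\big)+\text{remainder}.$$

The frequency $\omega_0$ depends only on $\gamma$. By decreasing $\delta$, we can keep $\omega_0,\alpha,\beta$ as close as we wish to their critical values, for which $\omega_0>0$, $\operatorname{Re}\alpha>0$ and $\beta\neq0$.

The remainder, and the whole of $g_q$ outside the corner, is generated by a compact family of stable matrices. It is therefore $O(e^{-ct})$, with Fourier transform $O(1/(1+|\omega|))$. Set $\omega_0=\omega_c$ when $\gamma\le\gamma_c-\delta$, and write $\nu=\omega-\omega_0$. For $\omega\ge0$ we obtain

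$$\hat g_q(\omega)=\mathbf 1_{\rm corner}\,\frac{\beta}{\epsilon+i\nu+\alpha q}+O\Big(\frac1{1+\omega}\Big). \tag{9}$$

For each sign of $\nu$, the numbers $\epsilon$, $i\nu$ and $\alpha q$ lie in a fixed sector of opening less than $\pi$. Their sum thus has modulus $\asymp\epsilon+|\nu|+q$. Consequently, for all $\gamma<\gamma_c$, all $q$ and all $\omega\ge0$,

$$|g_q(t)|\le Ce^{-c(\epsilon+q)t},\qquad |\hat g_q(\omega)|\le\frac C{\epsilon+q+|\nu|}. \tag{10}$$

**Lemma 7.** *There is $\delta_1>0$ with the following properties. If $\epsilon+q\le\delta_1$ and $\|h-g_q\|_2\le\delta_1(\epsilon+q)^{-1/2}$, then the energy and the ACW of $h$ are both $\asymp1/(\epsilon+q)$. If $\epsilon\le\delta_1$ and $\|h-g_1\|_2\le\delta_1$, then both are $\asymp1$.*

*Proof.* Small $\epsilon$ forces $\gamma$ to be near $\gamma_c$. By Cauchy–Schwarz, a small relative $L^2$ error in a frequency response changes its normalized autocorrelation by the same order, uniformly in $t$.

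Put $s=\epsilon+q\operatorname{Re}\alpha$. The pole term in Eq. (9), taken on the whole line, has squared norm $\pi|\beta|^2/s$ and autocorrelation modulus $e^{-st}$. It differs from $\hat g_q\mathbf 1_{\omega\ge0}$ by $O(1)$ in $L^2$. Hence $\|h\|_2^2\asymp1/s$ and $|\rho(t)|=e^{-st}+O(\sqrt{\delta_1})$, which proves the first claim.

For the second, compare $h$ with the fixed nonzero function $g_1$ at $\gamma_c$. Its autocorrelation is continuous and tends to zero. ∎

### 4.2 Bounding the network response by the energy of the source

Let $\mu$ be the spectral measure of $I-W$ at region $0$. It is a probability measure on $[0,2]$ with $\mu\{0\}\ge w_0$. Diagonalizing $W$ gives

$$h_0=\int g_q\,d\mu,\qquad \sum_vh_v^2=\int g_q^2\,d\mu,\qquad \sum_vS_v=\int|\hat g_q|^2d\mu. \tag{11}$$

Define $M(s)=\int(\epsilon+q+s)^{-1}d\mu(q)$. The next lemma adapts the Ward identity for resolvents of symmetric matrices.

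**Lemma 8.** *We have $E_0\ge c$ and $\int_0^\infty M(s)^2ds\le CE_0$.*

*Proof.* The first claim holds because $|h_0(0)|=|r^\top b|\ge c$ and $|h_0'|\le C$ on $[0,1]$. If $\gamma\le\gamma_c-\delta$, the integral is at most $1/\epsilon\le C\le C'E_0$.

Otherwise take $0\le\nu\le1$. Since the argument of $\beta$ varies little, the pole terms in Eq. (9) lie in a fixed sector of opening less than $\pi$. The modulus of their integral is thus at least $c$ times the integral of their moduli. Therefore

$$M(\nu)\le C|\hat h_0(\omega_0+\nu)|+C.$$

Square and integrate over $[0,1]$, and use $M(s)\le1/s$ for $s>1$. ∎

The function $M$ is decreasing, and $w_0/\epsilon\le M(0)\le2M(\epsilon)$. Lemma 8 therefore gives

$$M(0)\le C\sqrt{E_0/\epsilon},\qquad w_0\le C\sqrt{\epsilon E_0}. \tag{12}$$

**Proof of Theorem 1(a).** Equations (10) and (11) give $\sum_vE_v\le CM(0)$. Together with Eq. (12) and $E_0\ge c$, this proves the first inequality.

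For the second, consider the probability density $S_v/(\pi E_v)$ on $\omega\ge0$. The mean of $1-\cos\nu\tau_v$ under it is at least $1-\theta\ge1/4$. This function is at most $1/8$ when $|\nu|\le1/(2\tau_v)$, and at most $2$ everywhere. So the set $|\nu|>1/(2\tau_v)$ has mass at least $1/16$. Since $\sum_vS_v\le CM(|\nu|)/|\nu|$, we get

$$R(T):=\sum_{v:\ \tau_v\le T}E_v\le C\int_{1/(2T)}^\infty M(s)\frac{ds}s. \tag{13}$$

Hardy's inequality states that $\int_0^\infty\big(\int_x^\infty M(s)\,ds/s\big)^2dx\le4\int_0^\infty M^2$. Hence

$$\sum_{u,v}\frac{E_uE_v}{\max(\tau_u,\tau_v)}=\int_0^\infty R(T)^2\frac{dT}{T^2}\le CE_0.$$

Divide by $E_0^2$ and use $E_0\ge c$. ∎

**Proof of Theorem 2.** Cauchy–Schwarz in Eq. (13) gives $R(T)\le C\sqrt{TE_0}$. Taking $T=x/\epsilon$ and using Eq. (12) proves the first inequality.

By Plancherel's theorem,

$$2\theta^2\tau_v\le\int_{\mathbb R}|\rho_v|^2dt\le\frac{2\sup S_v}{E_v}\le\frac{2\|h_v\|_1^2}{E_v}.$$

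With $c$ as in Eq. (10), we have $\|h_v\|_1^2\le(c\epsilon)^{-1}\int h_v^2e^{c\epsilon t}dt$. Summing by Eqs. (10) and (11) gives $\sum_v\epsilon\tau_vE_v\le CM(0)$. By Eq. (12), $w_0\sum_v\epsilon\tau_v\eta_v\le C$. This implies the second inequality. ∎

**Proof of Corollary 3.** Let $x_1$ be the largest value of $\epsilon\tau_v$ in the faster set, and $x_2$ the smallest value in the slower set. Equation (3) gives $a/4\le C\sqrt{x_1}$ and $a/4\le C/x_2$. Thus $K\le x_2/x_1\le Ca^{-3}$.

Integrating the two tail bounds gives $\langle|\log_2\epsilon\tau|\rangle\le C\log(3/a)$. An integer variable with mean distance $d$ from a fixed integer has entropy at most $\log(1+d)+C$, by comparison with a two-sided geometric law. ∎

### 4.3 Construction of connectomes with prescribed responses

**Proof of Theorem 1(b).** Fix a small constant $\kappa$ and set $s_v=\kappa/T_v$. By continuity we can choose $\gamma$ with $\epsilon=\min_vs_v$. For $v\ge1$, put $q_v=s_v-\epsilon$ and $m_v=\bar\eta_vs_v$. Since $T_u+T_v\le2T_uT_v$, the hypothesis gives $\sum_{v\ge1}m_v\le\sqrt2\,\kappa$. Put $m_0=1-\sum_{v\ge1}m_v$ and $q_0=1$.

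Define an orthogonal matrix by $U_{0k}=\sqrt{m_k}$ for $k\ge0$, and

$$U_{v0}=-\sqrt{m_v},\qquad U_{vk}=\delta_{vk}-\frac{\sqrt{m_vm_k}}{1+\sqrt{m_0}}\qquad(v,k\ge1).$$

Let $W=U\operatorname{diag}(1-q_k)U^\top$. With $G=\sum_{k\ge1}m_kg_{q_k}$, the responses are

$$h_0=m_0g_1+G,\qquad h_v=\sqrt{m_v}\Big(g_{q_v}-\sqrt{m_0}\,g_1-\frac G{1+\sqrt{m_0}}\Big).$$

By Eq. (10),

$$\|G\|_2^2\le C\sum_{u,v\ge1}\frac{m_um_v}{s_u+s_v}=C\kappa\sum_{u,v\ge1}\frac{\bar\eta_u\bar\eta_v}{T_u+T_v}\le C\kappa.$$

For small $\kappa$, Lemma 7 applies to $h_0$ and to every $h_v/\sqrt{m_v}$. It gives $E_0\asymp\tau_0\asymp1$, $E_v\asymp m_v/s_v=\bar\eta_v$ and $\tau_v\asymp T_v$. ∎

**Proof of Proposition 4.** We use nested projections, as in Soules' construction of nonnegative matrices [17]. Take a positive vector $\phi$ with $\phi_0=1$, and sets $\{0\}=F_0\subset\dots\subset F_L=\{0,\dots,n\}$. Let $\Pi_j$ be the orthogonal projection onto the vectors that are proportional to $\phi$ on $F_j$. For $1=q_0>\dots>q_L=0$, put

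$$W=\sum_{j=1}^L(q_{j-1}-q_j)\Pi_j.$$

This matrix is nonnegative, and its critical mode is proportional to $\phi$. It has eigenvalue $1-q_j$ on the range of $\Pi_j-\Pi_{j+1}$, where $\Pi_{L+1}=0$.

Let $V_j=\sum_{v\in F_j}\phi_v^2$ and $m_j=1/V_j-1/V_{j+1}$, with $1/V_{L+1}=0$. Then

$$h_0=\sum_im_ig_{q_i},\qquad \frac{h_v}{\phi_v}=\sum_{i\ge j}m_ig_{q_i}-\frac{g_{q_{j-1}}}{V_j}\quad(v\in F_j\setminus F_{j-1}).$$

For (a), take $\phi=1$, $L=2$, $|F_1|=k$, $\epsilon=\Lambda^2/n^2$ and $\epsilon+q_1=\Lambda/k^2$. For (b), take $F_j=\{0,\dots,j\}$, $V_j=\Lambda^j$, and $\epsilon+q_j=\Lambda^{-j}$ for $1\le j\le n$.

In both cases the term $m_jg_{q_j}$ has norm $\asymp\Lambda^{-j/2}$, while the other terms of $h_v/\phi_v$ have total norm $O(\Lambda^{-(j+1)/2})$. Also $\|h_0-g_1\|_2=O(\Lambda^{-1/2})$. These constants do not depend on $\Lambda$. Fixing $\Lambda$ large and applying Lemma 7 gives the stated energies and ACWs. ∎

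### 4.4 Rapid decreases of a positive response are rare

We turn to Eq. (4). Choose the unit of time so that $\epsilon=1$, and put

$$h_v(t)=\frac{(e^{Jt}\mathbf b)_v}{\psi_v\,\psi^\top\mathbf b},\qquad Q_s(v,u)=e^s(e^{Js})_{vu}\frac{\psi_u}{\psi_v}.$$

Then $Q_s$ is a Markov semigroup, reversible with respect to $w$, and $h\ge0$. Moreover,

$$Q_sh(t)=e^sh(t+s),\qquad \langle h(t)\rangle=e^{-t},\qquad E_v/E_v^*=2\|h_v\|_2^2. \tag{14}$$

The autocorrelation of region $v$ at lag $s\ge0$ is $\int_0^\infty h_v(t)h_v(t+s)\,dt/\|h_v\|_2^2$.

Responses may differ between regions by many orders of magnitude, so we normalize each one separately. Call a positive vector $G$ *admissible* if, with $\varphi_v=h_v/G_v$,

$$Q_sG\le e^{2s}G\quad\text{for all }s\ge0,\qquad \Big\langle\int_0^\infty\varphi\,dt\Big\rangle\le2.$$

The next lemma is the main estimate. Testing against the reciprocal of a positive supersolution is a classical device [18]. Here it controls decreases in time without any assumption on the geometry.

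**Lemma 9.** *If $G$ is admissible, then for all $H,s>0$,*

$$\Big\langle\int_0^\infty\big(\min(\varphi(t),H)-\varphi(t+s)\big)_+^2dt\Big\rangle\le CHs.$$

*Proof.* Let $\chi(y)=y/(1+y)$ and $X_v(t)=\chi(\varphi_v(t)/H)$. Fix $t$, and draw a pair $(v,u)$ with probability $w_vQ_{s/2}(v,u)$. This law is symmetric. Put

$$y=\frac{\varphi_v(t)}H,\qquad \bar y=\frac{(Q_{s/2}h(t))_u}{H(Q_{s/2}G)_u},\qquad \lambda=\frac{(Q_{s/2}G)_u}{G_v}.$$

Conditioning on $u$ and on $v$ gives

$$\mathbb E[1/\lambda\mid u]=1,\qquad \mathbb E[y/\lambda\mid u]=\bar y, \tag{15}$$

$$\mathbb E[\lambda\mid v]\le e^{2s},\qquad \mathbb E[\lambda\bar y\mid v]=e^s\varphi_v(t+s)/H. \tag{16}$$

Write $X=\chi(y)$ and $Y=\chi(\bar y)$. Since $Y+\chi'(\bar y)(y-\bar y)-X=(1+y)(X-Y)^2$, we have the identity

$$\lambda Y-X+X(\lambda-1)+2Y\Big(\frac1\lambda-1\Big)+\frac{\chi'(\bar y)(y-\bar y)}\lambda=\frac{(X+Y)(\lambda-1)^2+(1+y)(X-Y)^2}\lambda. \tag{17}$$

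The right side is at least $\frac14(X-\lambda Y)_+^2$. For $\lambda\le2$, this follows from $(X-\lambda Y)^2\le2(X-Y)^2+2Y(\lambda-1)^2$. For $\lambda\ge2$, the right side is at least $X/2\ge X^2/2$.

Take expectations in Eq. (17). The last two terms on the left vanish by Eq. (15), and $\mathbb E[X(\lambda-1)]\le(e^{2s}-1)\langle X(t)\rangle$. The function $(p,\lambda)\mapsto\lambda\chi(p/\lambda)$ is concave, increasing in both variables and homogeneous of degree one. So Eq. (16) and Jensen's inequality give

$$\mathbb E[\lambda Y\mid v]\le e^{2s}X_v(t+s).$$

Applying Jensen's inequality also to $(X-\lambda Y)_+^2$, we obtain

$$\tfrac14\big\langle(X(t)-e^{2s}X(t+s))_+^2\big\rangle\le e^{2s}\langle X(t+s)\rangle+(e^{2s}-2)\langle X(t)\rangle.$$

Since $\int_0^\infty\langle X\rangle\,dt\le2/H$, the right side integrates to at most $4(e^{2s}-1)/H$. Using $X^2\le X$, it follows for $s\le1$ that

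$$\int_0^\infty\big\langle(X(t)-X(t+s))_+^2\big\rangle dt\le Cs/H.$$

For $s>1$ this holds because the left side is at most $2/H$. Finally, $\chi'\ge1/4$ on $[0,1]$, so the integrand in the lemma is at most $16H^2(X(t)-X(t+s))_+^2$. ∎

We will twice use the following fact. If $d\ge0$ is subadditive, averaging $d(\tau)^2\le2d(s)^2+2d(\tau-s)^2$ over $s\in[0,\tau]$ gives

$$d(\tau)^2\le4\int_0^\tau d(s)^2\frac{ds}s. \tag{18}$$

**Lemma 10.** *If $G$ is admissible, then for all $N,x>0$,*

$$w\{v:\|\varphi_v\|_2^2\ge N,\ \tau_v\le x\}\le C\sqrt{x/N}.$$

*Proof.* By summing over $N,2N,4N,\dots$, it suffices to treat the set $\mathcal A=\{v:N\le\|\varphi_v\|_2^2<2N\}$.

We first control high peaks. For $v\in\mathcal A$, the set $\{t:\varphi_v(t)>H/2\}$ has length at most $8N/H^2$. So whenever $\varphi_v(t)>H$, at least half of the lags $s\in[0,16N/H^2]$ satisfy $\varphi_v(t+s)\le H/2$. Averaging Lemma 9 over these lags gives

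$$\big\langle\mathbf 1_{\mathcal A}\,|\{t:\varphi(t)>H\}|\big\rangle\le CN/H^3.$$

Integration over levels then gives $\langle\mathbf 1_{\mathcal A}\int(\varphi-H)_+^2dt\rangle\le CN/H$.

Now let $d_v(s)=\|(\varphi_v-\varphi_v(\cdot+s))_+\|_{L^2(0,\infty)}$. The last bound and Lemma 9, with $H=\sqrt{N/s}$, give

$$\langle\mathbf 1_{\mathcal A}\,d(s)^2\rangle\le C(N/H+Hs)\le C\sqrt{Ns}.$$

The function $d_v$ is subadditive. By the definition of the ACW,

$$(1-\theta)\|\varphi_v\|_2^2=\int_0^\infty\varphi_v(t)\big(\varphi_v(t)-\varphi_v(t+\tau_v)\big)dt\le\|\varphi_v\|_2\,d_v(\tau_v).$$

Thus $d_v(\tau_v)^2\ge N/16$ on $\mathcal A$. Equation (18) yields

$$N\,w\{v\in\mathcal A:\tau_v\le x\}\le C\int_0^x\sqrt{Ns}\,\frac{ds}s\le C\sqrt{Nx}.\qquad∎$$

**Proof of Theorem 5(a) and (b).** Put $k(t)=\min(1,e^{\ell-t})$ and

$$G_v=\int_0^\infty k(t)h_v(t)\,dt+e^{-\ell}.$$

Since $k(t)\le e^sk(t+s)$, Eq. (14) gives $Q_sG\le e^{2s}G$. Also $\int_0^\ell\varphi_v\le1$ and $\langle\int_\ell^\infty\varphi\rangle\le e^\ell\int_\ell^\infty e^{-t}dt=1$. Hence $G$ is admissible.

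If $v$ is $\ell$-reached, then $e^{-\ell}\le e^{-\ell/2}\le\sqrt2\|h_v\|_2$. Since $\|k\|_2^2=\ell+1/2$, we get $G_v\le3\sqrt\ell\,\|h_v\|_2$. Lemma 10 with $N=1/(9\ell)$ proves the first inequality in Eq. (5).

The autocorrelation is nonnegative, and its area over the whole line is

$$\tau_v^{\rm int}=\|h_v\|_1^2/\|h_v\|_2^2\ge2\theta\tau_v\ge\tau_v.$$

So if $v$ is $\ell$-reached and $\tau_v\ge x$, Cauchy–Schwarz on $[0,x/4]$ gives

$$\int_{x/4}^\infty h_v\,dt\ge\tfrac12\sqrt x\,\|h_v\|_2\ge\sqrt{x/8}\;e^{-\ell/2}.$$

The left side has $w$-mean $e^{-x/4}$. Markov's inequality proves the second inequality for $x\ge1$, and it is trivial for $x<1$.

For (b), the vector $G_v=\|h_v\|_1$ is admissible and gives $\|\varphi_v\|_2^2=1/\tau_v^{\rm int}$. Apply Lemma 10 with $N=1/x$. ∎

### 4.5 A network of delay lines attains the bound

We prove Theorem 5(c) by delivering pulses to different regions at different times. The use of delays follows Ornstein's counterexample to the $L^1$ maximal inequality, as developed by Tao [19].

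Let $k=\lfloor\ell/2\rfloor-1$, $Z=\sum_{j=1}^ke^j$ and $T=\Lambda f^2/k$. Here $\Lambda$ is a large absolute constant, and $k$ is large compared with $\Lambda$. Consider a Markov chain with two parts.

- *Core.* States $1,\dots,k$ each have mass $f/k$, and state $k+1$ has mass $1-f$. Within the core, the chain resamples its state from these masses at rate $1/T$.
- *Delay lines.* The chain leaves the source at rate $L$ and chooses path $j\le k$ with probability $e^j/Z$. That path has $L$ relay states, each left in the forward direction at rate $L/j$, and it ends at core state $j$.

To make the chain reversible, give mass $\delta^d$ to each state lying $d\ge1$ steps before the core, and add the backward rates required by detailed balance. These rates tend to zero with $\delta$. Let $w$ be the normalized masses and $\mathcal L$ the generator. Then

$$J=-I+\operatorname{diag}(\sqrt w)\,\mathcal L\,\operatorname{diag}(\sqrt w)^{-1}$$

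is a network (4) with $\epsilon=1$. For input to the source, $h_v(t)=e^{-t}Q_t(0,v)/w_v$.

Let $\delta\to0$ and then $L\to\infty$. The travel time along path $j$ tends to $j$. By dominated convergence, the functions $Zh_v$ on the core converge in $L^2$ to

$$s(t)+\mathbf 1_{v\le k}\,\mathbf 1_{t>v}\,\frac kf\,e^{-(1+1/T)(t-v)},\qquad s(t)=\sum_{j=1}^k\mathbf 1_{t>j}\,e^{-(t-j)}\big(1-e^{-(t-j)/T}\big).$$

We have $\|s\|_2^2\asymp k$ and $Z^2\le e^{2k+2}\le e^\ell$. So all core regions are $\ell$-reached.

For $v\le k$, the pulse has squared norm at least $\Lambda k/4$. The autocorrelation is therefore $e^{-(1+1/T)t}+O(\Lambda^{-1/2})$. For large $\Lambda$ this is below $1/2$ at $t=T$, so $\tau_v\le T$.

For $v=k+1$, replace $s$ by $s_0=\sum_j\mathbf 1_{t>j}e^{-(t-j)}$. The relative $L^2$ error is $O(\sqrt T)$. For $0\le t\le k$, the autocovariance of $s_0$ is

$$\tfrac12\sum_{i,j=1}^ke^{-|t+i-j|}=\tfrac12(k-t)\sum_{m\in\mathbb Z}e^{-|t-m|}+O(1).$$

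The last sum is at least $1/\sinh\frac12$, and it equals $\coth\frac12$ at $t=0$. Since $0.9/\cosh\frac12>0.79$, the autocorrelation exceeds $3/4$ on $[0,k/10]$ when $k$ is large. Thus $\tau_{k+1}\ge k/10$.

These energy and autocorrelation inequalities hold with a positive margin. They therefore persist for large finite $L$ and small positive $\delta$, for which the two groups have weights close to $f$ and $1-f$. ∎

### 4.6 Estimates for the nonlinear model

We prove Theorem 6. A rotating frame removes $\omega_0$ without changing the envelopes or the law of the noise. In this subsection, $\|\cdot\|_p$ is a norm of random variables. Put

$$\mathcal K_t=e^{-t(\epsilon+I-P)},\qquad p_v(t)=\mathcal K_t(v,0),\qquad V_v(t)=\sigma^2\int_0^tp_v(s)^2ds.$$

By reversibility, $p_0$ is decreasing and $\langle p(t)^2\rangle=w_0p_0(2t)$. Also $p_0(t)\ge e^{-\epsilon t}\max(w_0,e^{-t})$. Decomposing at the first visit to $0$ writes $p_v$ as the convolution of $p_0$ with a measure of mass at most one. Young's inequality and Cauchy–Schwarz then give

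$$V_v(t)\le V_0(t),\qquad \sum_vw_vV_v(t)\le\sigma w_0\sqrt{tV_0(t)}. \tag{19}$$

Define $T$ by $T(\epsilon+V_0(T))=1$, and put $\mathcal V=V_0(T)$. The lower bounds on $p_0$ give

$$\mathcal V\ge e^{-2}\sigma^2w_0^2T,\qquad \mathcal V\ge c\,\sigma^2\min(T,1). \tag{20}$$

**Contraction.** For complex $z,z'$,

$$\operatorname{Re}\big[(|z|^2z-|z'|^2z')\,\overline{(z-z')}\big]\ge|z-z'|^4/4.$$

So the difference $\Delta$ of two solutions with the same noise satisfies, almost everywhere,

$$\tfrac d{dt}|\Delta_v|\le-\epsilon|\Delta_v|-\tfrac14|\Delta_v|^3+((P-I)|\Delta|)_v.$$

By comparison,

$$|\Delta(t)|\le\mathcal K_t|\Delta(0)|,\qquad \max_v|\Delta_v(t)|^2\le2/t. \tag{21}$$

Solutions started in the remote past therefore converge to a unique stationary solution $z$.

Let $\tilde z$ be the solution started from zero at time $0$. It has mean zero by symmetry. The same comparison shows that adding a deterministic signal $\phi$ to the unit noise changes $\tilde z_v(t)$ by at most $\sqrt{V_v(t)}\,\|\phi\|_{L^2}$. Gaussian concentration [20, Section 4.5] states that a functional with Lipschitz constant $L$ under such shifts has centered $p$-norm at most $C_pL$. Hence

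$$\|\tilde z_v(t)\|_6^2\le CV_v(t). \tag{22}$$

**The effective distance from criticality.** Let $m=\max_v\|z_v\|_6$. By Eqs. (19), (21) and (22), $m$ is finite and

$$m\le C\sqrt{\mathcal V}+\min\big(\sqrt{2/T},\,e^{-\epsilon T}m\big).$$

Either $\mathcal VT\ge1/2$ or $\epsilon T\ge1/2$. In both cases $m^2\le C\mathcal V$, and Eq. (21) gives

$$\|z_v(t)-\tilde z_v(t)\|_2^2\le C\mathcal VT/t. \tag{23}$$

Duhamel's formula reads

$$z(t)=\mathcal K_tz(0)+\zeta(t)+R(t).$$

Here $\zeta_v(t)$ is a circular Gaussian of variance $V_v(t)$, independent of $z(0)$. The cubic term satisfies $\|R_v(t)\|_2\le tm^3\le C(t/T)\sqrt{\mathcal V}$.

For a standard circular Gaussian $\zeta$, the variance of $|a+\zeta|$ is positive and continuous in $a$, and it tends to $1/2$ as $|a|\to\infty$. It is therefore bounded below. Since $V_0(\kappa T)\ge\kappa\mathcal V$ for $\kappa\le1$, conditioning on $z(0)$ at $t=\kappa T$ gives

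$$\sqrt{E_0}\ge(c\sqrt\kappa-C\kappa)\sqrt{\mathcal V}.$$

Fixing $\kappa$ small and using $E_0\le m^2$, we conclude that $E_0\asymp\mathcal V$ and $\epsilon_*\asymp1/T$.

**Fast regions.** Write $\|f\|_w^2=\mathbb E\langle|f|^2\rangle$. The operator $\mathcal K_t$ is self-adjoint for this norm, with spectrum in $[0,1]$. With stationarity and independence, this gives

$$\|z(0)-\mathcal K_tz(0)\|_w^2\le\|z(0)\|_w^2-\|\mathcal K_tz(0)\|_w^2\le\|\zeta(t)\|_w^2+2\|z(0)\|_w\|R(t)\|_w.$$

By Eqs. (19) and (20), it follows that $\|z(t)-z(0)\|_w^2\le C\mathcal V\sqrt{t/T}$ for $t\le T$. For $t>T$, the same bound follows from $m^2\le C\mathcal V$.

The function $d_v(s)=\big\||z_v(s)|-|z_v(0)|\big\|_2$ is subadditive, and $d_v(\tau_v)^2=2(1-\theta)E_v$. Equation (18) gives

$$\sum_{v:\ \tau_v\le t}w_vE_v\le C\mathcal V\sqrt{t/T},$$

which is the first inequality in Eq. (8).

**Slow regions.** Since $\tilde z$ is independent of $z(0)$, Eq. (23) gives

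$$\operatorname{Cov}\big(|z_u(0)|,|z_u(t)|\big)=\operatorname{Cov}\big(|z_u(0)|,|z_u(t)|-|\tilde z_u(t)|\big)\le C\sqrt{E_u\mathcal VT/t}.$$

Thus $\tau_u$ is finite. At $t=\tau_u$ the left side equals $\theta E_u$, which proves the second inequality.

**Total transmission.** For $k\ge1$ we have $V_0(kT)\le k\mathcal V$. Equations (19), (22) and (23) at $t=kT$ give

$$\langle\tilde\eta\rangle\le Ck\varrho+C/k,\qquad \varrho=\sigma w_0\sqrt{T/\mathcal V}.$$

By Eq. (20), $\varrho\le e$, so we may take $k=\sqrt{e/\varrho}$. Then $\langle\tilde\eta\rangle^4\le C\varrho^2\le Cw_0^2\max(1,T)$, which is the third inequality.

The bound on $K$ follows as in Corollary 3. The bound on $\epsilon_*$ follows by rearranging the third inequality. ∎
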